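# The Price of a Short Horizon in Learning Dataweights

Claude

*Autonomous unpublished manuscript*

## Abstract

Metagradient descent learns a weight for each training example by differentiating a target objective through training. In practice, the training run is cut into $K$ segments that are differentiated separately, and performance degrades when $K$ is large. We determine what this procedure learns for linear Bradley–Terry reward models trained by one epoch of SGD. For every $K$, it converges globally to a greedy sequence of minimizations over cones. For $K=1$, the limit is a globally optimal choice of dataweights.

We then prove a scaling law with matching upper and lower bounds. For Gaussian features with spectral exponent $\alpha$, a target of smoothness $\beta\le\alpha-1$, and $n$ noisy or biased preferences, the excess target loss has order $(n/K^{1-1/\alpha})^{-\beta}$. Differentiating through single steps therefore reduces the effective size of the training set to below $\sqrt n$. A polynomial gap persists with small target sets. On clean data, single-step reweighting can be polynomially worse than no reweighting.

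## 1 Introduction

Reward models are trained on preferences of uneven quality, collected from crowd workers, bots and model judges. *Dataweighting* assigns a nonnegative weight to each preference and tunes the weights so that the trained model does well on a trusted target objective. Driss et al. [DFA+26] show that metagradient descent [EIC+25] makes this practical at scale. Their method splits a run of $T$ steps into $K$ segments and differentiates the target loss through each segment separately.

Two questions about this method remain open. First, its objective is nonconvex in the weights, and the theory in [DFA+26] replaces the optimizer with an oracle. Second, the method works with $K\in\{1,10,20\}$ but degrades when $K$ is comparable to $T$. The latter regime is close to the widely used approach of [RZYU18], and Driss et al. suggest that this may account for earlier negative results. Short horizons are known to introduce bias [WRLG18, DPRM26], but those results do not say how much of a dataset's value is lost. We ask:

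> *What does segmented metagradient descent converge to, and how much does segmentation cost?*

**Contributions.** We answer both questions for linear reward models trained by one epoch of minibatch SGD. We keep the Bradley–Terry loss, the per-example weights, the segments and the clipped outer update of [DFA+26]. There are four main results.

1. **Global convergence.** On any linearly independent data, and from any initial weights, the algorithm converges geometrically for small enough outer steps. Its limit has an explicit description. With one segment, it is the global optimum.
2. **A sharp scaling law.** With power-law features, $K$ segments turn $n$ examples into $n/K^{1-1/\alpha}$ effective examples. The bounds match up to constants, uniformly in $n$ and $K$, and allow nonlinear label bias and covariate shift.
3. **Reweighting can hurt.** With clean source data and exact access to the target loss, single-step metagradients can converge to a model polynomially worse than the unweighted model they started from.
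4. **Small target sets.** The worst-case gap between full-run and single-step differentiation is already polynomial with fewer than $\sqrt n$ target examples.

Section 4 compares these results with earlier work.

## 2 Learning dataweights in segments

### 2.1 Problem statement

The reward is linear in a fixed feature map with values in $\ell^2$. Let $x_i$ be the features of the preferred response in example $i$ minus those of the other response. The training loss is $-\log\sigma(\langle\theta,x_i\rangle)$, where $\sigma$ is the logistic function.

The $n$ examples are partitioned into batches $B_1,\dots,B_T$. Given weights $w\in\mathbb R^n_{\ge0}$ and arbitrary step sizes $\eta_t>0$, training starts at $\theta_0=0$ and runs

$$
\theta_t=\theta_{t-1}+\eta_t\sum_{i\in B_t}w_i\,\sigma(-\langle\theta_{t-1},x_i\rangle)\,x_i .\tag{1}
$$

For a target objective $L'$, the dataweighting problem is

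$$
\underset{w\ge0}{\text{minimize}}\quad L'(\theta_T(w)).\tag{2}
$$

### 2.2 Segmented metagradient descent

Group the batches into $K$ consecutive segments of $b=n/K$ examples each. Write $w^{[j]}$ for the weights in segment $j$, and $\mathcal A_j(w^{[j]},\theta)$ for the result of running that segment from $\theta$. A *meta-epoch* resets $\theta$ to zero and then, for $j=1,\dots,K$, makes the simultaneous updates

$$
\theta\leftarrow\mathcal A_j(w^{[j]},\theta),\qquad
w^{[j]}\leftarrow\Big[w^{[j]}-\gamma\,\nabla_{w^{[j]}}L'\big(\mathcal A_j(w^{[j]},\theta)\big)\Big]_+ .\tag{3}
$$

Here $\gamma$ is the outer step size. Taking $K=1$ differentiates through the full run, and $K=T$ differentiates through single steps.

## 3 What segmented metagradient descent learns

This section states the results informally. Appendices A and B give the exact hypotheses and the proofs.

**Identifying the limit.** Let $\mathcal C_j$ be the convex cone generated by the $x_i$ in segment $j$. Define the *greedy sweep* by

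$$
\theta^{(0)}=0,\qquad \theta^{(j)}=\underset{\theta\in\theta^{(j-1)}+\mathcal C_j}{\arg\min}\ L'(\theta).\tag{4}
$$

**Informal Theorem 3.1** (Theorem A.2). *For linearly independent examples, a smooth and locally strongly convex target objective with a minimizer, and small enough $\gamma$, the final model of (3) converges geometrically to $\theta^{(K)}$. For $K=1$, the weights converge to a global solution of (2).*

A Bradley–Terry gradient never changes direction, so a weight only controls how far training moves along $x_i$. Problem (2) is convex in these distances. Note that the limit does not depend on the inner step sizes, the batching within segments, or the initial weights.

**The scaling law.** Let the source and target features be Gaussian, with eigenvalues decaying as $k^{-\alpha_S}$ and $k^{-\alpha_T}$. Put $\alpha=\alpha_S+\alpha_T>2$. Suppose the target reward has variance of order $m^{-\beta}$ outside its first $m$ features. The source labels may be unrelated to that reward. Let $\mathcal E$ be the excess Bradley–Terry loss on the target distribution.

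**Informal Theorem 3.2** (Theorem B.5). *Let $L'$ be the population target loss and let $0<\beta\le\alpha-1$. For all $n$ and $K$, with probability at least $0.99$,*

$$
\mathcal E(\theta^{(K)})\asymp\Big(\frac{n}{K^{1-1/\alpha}}\Big)^{-\beta}.
$$

Relative to the best possible dataweights, segmentation thus costs a factor $K^{\beta(1-1/\alpha)}$. This is a constant for bounded $K$ and a power of $n$ for segments of fixed length, in line with the observations of [DFA+26].

A segment can combine its $b$ examples so that they cancel on roughly the first $b$ features. On a weaker feature $m>b$, it removes only a fraction $(b/m)^\alpha$ of the error, because a longer move would disturb stronger features. Hence $K$ segments learn the features up to $m\approx bK^{1/\alpha}$. The main difficulty is that biased labels and sign constraints could steadily push error into weak features. We rule this out with a reflection argument.

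**Reweighting can hurt.** Unweighted SGD tolerates temporary errors that later steps repair. A single-step objective penalizes them immediately.

**Informal Theorem 3.3** (Corollary B.6). *Suppose the source and target distributions coincide, $1<\beta<\alpha_T$, and the batch size is one. For one common inner step size, the excess losses are as follows.*

| Weights | Excess target loss |
|---|---|
| Learned through the full run | $\Theta(n^{-\beta})$ |
| All equal to one | $\widetilde O(n^{-\beta/(\alpha_T+\beta)})$ |
| Learned through single steps | $\Theta(n^{-\beta/(2\alpha_T)})$ |

**Small target sets.** The advantage of a long horizon does not require access to the population loss.

**Informal Theorem 3.4** (Theorem B.7). *Suppose $L'$ is a ridge-regularized loss on $n'\le n$ noiselessly annotated target examples, and $\beta<\alpha_T$. Full-run differentiation attains excess loss $O(n'^{-\beta})$. With a fixed batch size and $n'\gtrsim\log n$, single-step differentiation has worst-case excess loss $\Omega(n^{-\beta/\alpha})$ for every ridge parameter.*

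**Where the loss comes from.** Suppose each segment backpropagates the target gradient at the *final* model, in place of the gradient at its own endpoint. Then the fixed points are exactly the global optima, for every $K$ (Corollary A.3). In this model, the loss comes from where the target is evaluated, and truncating the backward pass does not by itself change the fixed points.

**Scope.** We analyze fixed features, one epoch of SGD, and unnormalized per-example weights. We do not treat feature learning, AdamW, parametric weighting rules, or early stopping of the outer loop. The admissible outer step size and the convergence rate depend on the instance. The scaling law for $\beta>\alpha-1$ remains open.

## 4 Related work

**Reweighting methods.** Validation-guided weights were developed in [RZYU18, SXY+19] and scaled up in [EIC+25, DFA+26]. Xiao and Chen [XC24] prove global convergence of a penalty method for overparameterized least-squares data cleaning. Thudi et al. [TRR+25] show that choosing mixture weights becomes convex as the model class becomes unrestricted. Both define the trained model as an exact minimizer, whereas we analyze a finite SGD run and the segmented update itself. Convexity after a change of variables is a known route to global guarantees [FHH23]. Our proof must also control a cascade of such problems with moving starting points. Ivanova and Ablin [IA23] and Du et al. [DZL26] identify a different failure, in which normalized weights concentrate on a few examples.

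**Short horizons.** Wu et al. [WRLG18] show that greedy meta-objectives choose learning rates that are too small. This is the qualitative mechanism behind Informal Theorem 3.3. Shaban et al. [SCHB19] bound the error of truncated backpropagation. Closest to our question, Das et al. [DPRM26] give a one-dimensional example in which greedy domain mixing fails. They show that logarithmic horizons suffice for strongly convex domain losses, assuming that the outer objective is convex. We do not assume convexity in the weights. For per-example weights and decaying spectra, we find that attaining the optimal loss up to a constant requires segments covering a constant fraction of training.

**Machine teaching.** Greedy control of a gradient learner is studied in [LDH+17]. Lessard et al. [LZZ19] exhibit tasks on which it is arbitrarily worse than optimal control. Their teachers choose the examples, while our examples are a fixed random sample.

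**Randomized projections.** With a quadratic objective and subspaces in place of cones, (4) is a sketch-and-project method. Dereziński and Rebrova [DR22] show that its linear rate improves superlinearly with block size under polynomial spectral decay. Berthier et al. [BBG20] give tight polynomial rates for the related single-example iteration. These results anticipate our exponent, but they concern linear recursions, and (4) is nonlinear and depends on the labels. Our uniform lower bounds use Mendelson's small-ball method [Men15].

## Appendix A. Convergence of segmented metagradient descent

We work in the finite-dimensional span of the examples. We assume that on this space $L'$ is $C^2$, has a bounded and everywhere positive definite Hessian, and has bounded sublevel sets. In particular, (4) is well defined. Normalize $\min L'=0$.

### A.1 Reduction to a convex problem

Fix a segment and drop its index. Let $X$ have its examples as rows, and let $\theta$ be its starting point. For $i\in B_t$, put

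$$
\mu_i=\langle\theta_{t-1},x_i\rangle,\qquad \psi_i=\eta_t\sigma(-\mu_i)>0,\qquad a_i=\psi_iw_i .
$$

Then $\mathcal A(w,\theta)=\theta+X^\top a$. Write $F(w,\theta)=L'(\mathcal A(w,\theta))$, $G(a,\theta)=L'(\theta+X^\top a)$ and $g=\nabla_wF$.

**Lemma A.1.** *The map $(w,\theta)\mapsto(a,\theta)$ is a diffeomorphism, and $a_i$ has the same sign as $w_i$. For any differentiable convex objective, $w\ge0$ satisfies $w=[w-\gamma g]_+$ if and only if $a$ minimizes $G(\cdot,\theta)$ over $a\ge0$.*

*Proof.* The margin $\mu_i$ is an affine function of $\theta$ and the coefficients $a_k$ from earlier batches. So $w_i=a_i(1+e^{\mu_i})/\eta_t$ is a smooth inverse, with

$$
dw_i=da_i/\psi_i+w_i\sigma(\mu_i)\,d\mu_i .\tag{5}
$$

Differentiating $G(a,\theta)=F(w(a,\theta),\theta)$ gives

$$
\frac{\partial G}{\partial a_k}=\frac{g_k}{\psi_k}+\sum_i g_iw_i\sigma(\mu_i)\frac{\partial\mu_i}{\partial a_k},\qquad
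\nabla_\theta F=\nabla L'(\mathcal A(w,\theta))-\sum_i g_iw_i\sigma(\mu_i)x_i .\tag{6}
$$

The fixed-point condition says that $g\ge0$ and $g_iw_i=0$ for all $i$. By (6), it implies $\nabla_aG\ge0$ and $a_i\,\partial G/\partial a_i=0$, which are the optimality conditions for the convex function $G$. The first sum in (6) involves only batches later than that of $k$. Backward induction over batches therefore gives the converse. ∎

### A.2 Global convergence

**Theorem A.2** (Convergence). *Suppose the examples within each segment are linearly independent. For every initial $w\ge0$, there is $\gamma_0>0$ such that for all $0<\gamma\le\gamma_0$ the weights in (3) converge geometrically. The model at the end of segment $j$ converges geometrically to $\theta^{(j)}$. For $K=1$, the limiting weights solve (2).*

*Proof.* Index meta-epochs by $s$. Say that a sequence $(u_s)$ *settles* if $u_0$ does not depend on $\gamma$ and there are $A,c>0$ such that, for all small $\gamma$,

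$$
\sum_s e^{c\gamma s}\|u_{s+1}-u_s\|^2\le A\gamma .\tag{7}
$$

By Cauchy–Schwarz, $\sum_se^{c\gamma s/4}\|u_{s+1}-u_s\|$ is then bounded uniformly in $\gamma$. So the sequence converges geometrically and stays in a closed ball independent of $\gamma$.

The starting point of the first segment is constant, hence settles. We show that if a segment's starting points $\theta_s$ settle, then its weights $w_s$ settle and their suboptimality tends to zero. Since $\mathcal A$ is locally Lipschitz, its endpoints then settle too. The theorem follows by induction over segments and Lemma A.1.

Put $h_s=\|\theta_{s+1}-\theta_s\|$, $F_s=F(w_s,\theta_s)$ and $d_s=(w_s-w_{s+1})/\gamma$. Dropping the index $s$, each coordinate is either *unclipped*, with $d_i=g_i$, or *clipped*, with $0\le d_i=w_i/\gamma<g_i$. In both cases $g_id_i\ge d_i^2$.

*Step 1: the weights stay bounded.* For a level $Y$, let $U_Y$ be the set of $(w,\theta)$ with $w\ge0$, $\theta$ in the ball containing $(\theta_s)$, and $F(w,\theta)\le Y$. On this set $X^\top a$ is bounded, so $a$ is bounded by linear independence. By Lemma A.1, $U_Y$ is compact.

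Suppose $(w_s,\theta_s)\in U_Y$ and $\gamma$ is small in terms of $Y$. Since $h_s\le\sqrt{A\gamma}$, the next iterate lies within distance one, and Taylor's theorem gives

$$
F_{s+1}\le F_s-\tfrac34\gamma\langle g_s,d_s\rangle+\|\nabla_\theta F\|\,h_s+h_s^2/\gamma .\tag{8}
$$

We may also assume $\gamma\|g_s\|_\infty\le1$, which gives $|w_ig_i|\le(1+w_i)|d_i|$ for both types of coordinate. The Hessian bound gives $\|\nabla L'\|\le C(1+L')$. So (6) yields

$$
\|\nabla_\theta F\|\le C(1+F_s)+C(1+\|w_s\|)\|d_s\|,
$$

where $C$ *does not depend on $Y$*. Substituting in (8) and applying Young's inequality,

$$
F_{s+1}\le F_s-\tfrac12\gamma\|d_s\|^2+C(1+F_s)h_s+C(1+\|w_s\|^2)h_s^2/\gamma .
$$

Let $Y_s=1+F_s+\frac\gamma2\sum_{r<s}\|d_r\|^2$. Cauchy–Schwarz gives $\|w_s-w_0\|^2\le2\gamma sY_s$, and therefore

$$
Y_{s+1}\le Y_s\big(1+Ch_s+C(1+\gamma s)h_s^2/\gamma\big).
$$

By (7), the product of these factors is at most some $C_*$ independent of $Y$ and $\gamma$. Choose $Y=C_*Y_0$, and then choose $\gamma$ small. By induction, all iterates lie in $U_Y$.

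*Step 2: the weights settle.* Constants may now depend on $U_Y$. Let $a^*$ minimize $G(\cdot,\theta_s)$ over $a\ge0$, and put $H_s=F_s-G(a^*,\theta_s)$. Let $u$ be the vector $dw$ obtained from (5) with $da=a^*-a$ and $\theta$ fixed.

The function $G(\cdot,\theta_s)$ is uniformly strongly convex on bounded sets, so $\|u\|\le C\|a^*-a\|\le C\sqrt{H_s}$. Since $a^*\ge0$, (5) also gives $u_i\ge-Cw_i$. Use the first bound on unclipped coordinates and the second on clipped ones. By convexity of $G$,

$$
H_s\le-\langle g_s,u\rangle\le C\|d_s\|\sqrt{H_s}+C\gamma\langle g_s,d_s\rangle .
$$

Hence $H_s\le C\langle g_s,d_s\rangle$. The function $\theta\mapsto\min_{a\ge0}G(a,\theta)$ is finite and convex, hence locally Lipschitz. So (8) gives, for some $c'\in(0,c/4]$,

$$
H_{s+1}\le e^{-c'\gamma}H_s-\tfrac14\gamma\|d_s\|^2+Ch_s+h_s^2/\gamma .
$$

Multiply by $e^{c'\gamma(s+1)}$ and sum over $s$. By (7), the last two terms contribute a bounded amount. We obtain $H_s\le Ce^{-c'\gamma s}$ and $\sum_se^{c'\gamma s}\|w_{s+1}-w_s\|^2\le C\gamma$. ∎

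**Corollary A.3.** *In each segment, replace $L'$ by the linear objective $\langle p,\cdot\rangle$, where $p=\nabla L'(\theta_T(w))$ is held fixed during differentiation. For every $K$, the fixed points of the resulting update are exactly the solutions of (2).*

*Proof.* By Lemma A.1 applied to each segment, $w$ is fixed exactly when $\langle p,x_i\rangle\ge0$ and $a_i\langle p,x_i\rangle=0$ for all $i$. These are the optimality conditions for minimizing $L'(\sum_ia_ix_i)$ over $a\ge0$. ∎

## Appendix B. The price of segmentation

### B.1 Shared model

For a sequence $u$, write $u_{\le m}$ and $u_{>m}$ for its restrictions to the indicated coordinates. For matrices, the same subscripts restrict columns.

**Source data.** The examples are independent copies of $x=y\xi$. The coordinates of $\xi$ are independent centered Gaussians with variances $s_k\asymp k^{-\alpha_S}$, where $\alpha_S>1$. The label $y\in\{\pm1\}$ satisfies $\mathbb P(y=1\mid\xi)=\sigma(f(\xi))$. We assume that $f\in L^2$ and that $f_m=\mathbb E[f\mid\xi_{\le m}]$ satisfies

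$$
\kappa_m^2:=m\,\mathbb E(f-f_m)^2\longrightarrow0 .\tag{9}
$$

Every Lipschitz $f$ qualifies, since the Gaussian Poincaré inequality gives $\mathbb E(f-f_m)^2=O(m^{-\alpha_S})$. This covers random voting, biased nonlinear judges with Lipschitz log-odds, and finite mixtures of these.

**Target data.** The coordinates of $\xi'$ are independent centered Gaussians with variances $t_k\asymp k^{-\alpha_T}$, where $\alpha_T>1$. The label satisfies $\mathbb P(y'=1\mid\xi')=\sigma(\langle\theta^*,\xi'\rangle)$, and

$$
\sum_{k>m}t_k(\theta^*_k)^2\asymp(m+1)^{-\beta}\qquad(m\ge0).\tag{10}
$$

Let $\alpha=\alpha_S+\alpha_T$ and $0<\beta<\alpha$. Set

$$
L'(\theta)=-\mathbb E\log\sigma(y'\langle\theta,\xi'\rangle),\qquad \mathcal E(\theta)=L'(\theta)-L'(\theta^*).
$$

Implicit constants may depend on the two distributions, but never on $b$, $K$, $m$ or $n'$.

**Coordinates.** The sweep (4) commutes with linear changes of coordinates. From now on, we multiply coordinate $k$ of $\theta$, $\theta^*$ and $x$ by $\sqrt{t_k}$. Then $x$ is, up to sign, Gaussian with variances $\lambda_k=s_kt_k\asymp k^{-\alpha}$. Target margins become $\langle\theta,z\rangle$, where $z$ has independent standard normal coordinates. We write $\|\cdot\|$ for the new Euclidean norm and $\|\cdot\|_\circ$ for the original one. We also use

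$$
\|u\|_\lambda^2=\sum_k\lambda_ku_k^2,\qquad |u|_b^2=\sum_k\min\{1,(b/k)^\alpha\}\,u_k^2 .
$$

**The target loss.** Let $h(t)=\log(2\cosh(t/2))$, so that $-\log\sigma(yt)=h(t)-yt/2$. Then, for a fixed vector $v$,

$$
L'(\theta)=\Phi(\|\theta\|^2)-\langle v,\theta\rangle,\qquad \Phi(r)=\mathbb E\,h(\sqrt r\,z_1).\tag{11}
$$

Gaussian integration by parts shows that $\Phi'(r)=\frac12\mathbb E h''(\sqrt r z_1)$ is positive and bounded, and that $\Phi''$ is bounded. Since $\theta^*$ minimizes $L'$, we have $v=2\Phi'(\|\theta^*\|^2)\theta^*$. Put

$$
q(\theta)=-\nabla L'(\theta)=v-2\Phi'(\|\theta\|^2)\theta .
$$

The Hessian form $\mathbb E[\sigma'(\langle\theta,z\rangle)\langle u,z\rangle^2]$ is at most $\|u\|^2/4$, and is at least a constant times $\|u\|^2$ for $\theta$ in any bounded set. By convexity,

$$
\min\{\|\theta-\theta^*\|^2,\|\theta-\theta^*\|\}\lesssim\mathcal E(\theta)\lesssim\|\theta-\theta^*\|^2 .\tag{12}
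$$

So the convex set $D=\{\theta:L'(\theta)\le L'(0)\}$ is bounded, and on it $\|q(\theta)\|^2\asymp\|\theta-\theta^*\|^2\asymp\mathcal E(\theta)$. The sweep stays in $D$. The examples are almost surely linearly independent, so Theorem A.2 applies.

**Standard tools.** We use three facts. For the first two, see [HMT11, Section 10 and Appendix A].

- **(G1)** Let $Y$ have $p$ independent centered Gaussian rows with covariance $\Sigma$, and put $M=2\sqrt{p\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}$. Then $\mathbb P(\|Y\|>M)\le e^{-p/2}$ and $\mathbb E\|Y\|^8\lesssim M^8$.
- **(G2)** The smallest singular value $\zeta$ of a $b\times10b$ standard Gaussian matrix satisfies $\mathbb E\zeta^{-8}\lesssim b^{-4}$.
- **(VC)** For each $\epsilon>0$ there are $c,C>0$ with the following property. Over a class of VC dimension at most $cp$, frequencies in $p$ independent samples are uniformly within $\epsilon$ of their means, with probability at least $1-Ce^{-cp}$. Halfspaces and slabs in $k$ dimensions have VC dimension $O(k)$.

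### B.2 The geometry of one segment

Let $X$ have $b$ independent source examples as rows, and let $\mathcal C$ be their cone.

**Lemma B.1** (Limited reach). *Fix $u$ and $m\ge b$. There are random variables $Z_u,Z_m$, which are functions of the unlabeled features and have $L^4$ norms $O(1)$, such that every $\Delta$ in the row span of $X$ satisfies*

$$
|\langle u,\Delta\rangle|\le Z_u|u|_b\|\Delta\|,\qquad
\|\Delta_{>m}\|\le Z_m(b/m)^{(\alpha-1)/2}\|\Delta_{>b}\|.
$$

*If $u_{\le b}=0$, the first bound holds with $\|\Delta_{>b}\|$ in place of $\|\Delta\|$.*

*Proof.* Let $\zeta$ be the smallest singular value of $X_{>b}$. Applying (G2) to columns $b+1,\dots,11b$ shows that $1/\zeta$ has $L^8$ norm $O(b^{(\alpha-1)/2})$. If $\Delta=X^\top a$, then $\|a\|\le\|\Delta_{>b}\|/\zeta$, and

$$
|\langle u,\Delta\rangle|\le\|u_{\le b}\|\|\Delta\|+\|Xu_{>b}\|\|a\|,\qquad \|\Delta_{>m}\|\le\|X_{>m}\|\|a\|.
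$$

The $L^8$ norm of $\|Xu_{>b}\|$ is $O(\sqrt b\,\|u_{>b}\|_\lambda)$. By (G1), that of $\|X_{>m}\|$ is $O(m^{(1-\alpha)/2})$. These two norms and $\zeta$ are unchanged by flipping the signs of rows. Hölder's inequality finishes the proof. ∎

Next we show that every direction is available with the correct sign. Choose $M$ with $\mathbb P(|f|\le M)\ge3/4$. For any $u$, we have $|\langle u,x\rangle|\ge\|u\|_\lambda/2$ with probability greater than $0.6$. When $|f|\le M$, each label has conditional probability at least $\sigma(-M)$. Hence

$$
\mathbb P\big(\langle u,x\rangle\ge\|u\|_\lambda/2\big)\ge\sigma(-M)/3 .\tag{13}
$$

**Lemma B.2.** *There are constants $c_1,b_0>0$ such that the following holds for $b\ge b_0$ and $k=\lfloor c_1b\rfloor$. For any fixed subspace $V$ of dimension at most $k+1$, with probability at least $1-Ce^{-cb}\ge1/2$,*

$$
\|[Xu]_+\|\gtrsim\sqrt b\,\|u\|_\lambda\quad\text{for all }u\in V,\qquad \|X_{>k}\|\lesssim b^{(1-\alpha)/2}.
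$$

*Proof.* By (VC), for every $u\in V$ simultaneously, a constant fraction of the rows satisfy the event in (13). The second claim is (G1). ∎

**Lemma B.3** (Approximation). *For $b\ge b_0$, with probability at least $1-Ce^{-cb}$, some $\bar\theta\in\mathcal C$ satisfies $\|\bar\theta-\theta^*\|^2\lesssim b^{-\beta}$. If $\beta<\alpha_T$, we can also ensure $\|\bar\theta\|_\circ^2\lesssim b^{\alpha_T-\beta}$. Only the upper bound in (10) is needed.*

*Proof.* Apply Lemma B.2 to the span $V$ of the first $k$ coordinates. Summing (10) over dyadic blocks gives $\sum_{i\le k}(\theta_i^*)^2/\lambda_i\lesssim b^{\alpha-\beta}$. So, with $A=Cb^{(\alpha-\beta-1)/2}$,

$$
\langle u,\theta^*\rangle\le A\|[Xu]_+\|\qquad\text{for all }u\in V.
$$

The right side is the support function of the compact convex set $\{(X^\top a)_{\le k}:a\ge0,\ \|a\|\le A\}$. That set therefore contains $\theta^*_{\le k}$. Let $\bar\theta=X^\top a$ for a corresponding $a$. Then

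$$
\|\bar\theta-\theta^*\|\le A\|X_{>k}\|+\|\theta^*_{>k}\|\lesssim b^{-\beta/2}.
$$

In the original coordinates, (G1) gives $\|\bar\theta_{>k}\|_\circ^2\lesssim A^2b^{1-\alpha_S}\lesssim b^{\alpha_T-\beta}$. For $\beta<\alpha_T$, dyadic summation gives the same bound for $\|\theta^*_{\le k}\|_\circ^2$. ∎

### B.3 Progress and drift in one greedy step

**Lemma B.4.** *Fix $\theta\in D$ and $m\ge b$. Let $\Delta$ minimize $L'(\theta+\Delta)$ over $\mathcal C$, and put $\delta=|q(\theta)|_b$ and $\omega=(b/m)^{\alpha/2}$. For every fixed $u$ with $u_{\le m}=0$,*

$$
\mathbb E\langle u,\Delta\rangle^2\lesssim\omega^2\delta^2\|u\|^2,\qquad
\mathbb E\|\Delta_{>m}\|^2\lesssim(b/m)^{\alpha-1}\delta^2 .\tag{14}
$$

*Moreover,*

$$
\mathbb E[L'(\theta)-L'(\theta+\Delta)]\gtrsim\delta^2,\tag{15}
$$

$$
\mathbb E\langle\theta_{>m},\Delta\rangle\le C\omega\delta\big(m^{-\beta/2}+(\delta+\kappa_m)\|\theta_{>m}\|\big).\tag{16}
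$$

*Proof.* Write $q=q(\theta)$ and $r=q(\theta+\Delta)$. Optimality gives $Xr\le0$ and $\langle r,\Delta\rangle=0$. Strong convexity and smoothness on $D$ then give

$$
L'(\theta)-L'(\theta+\Delta)\gtrsim\|\Delta\|^2,\qquad
\langle q,\Delta\rangle\gtrsim\|\Delta\|^2,\qquad
\|q-r\|\lesssim\|\Delta\| .
$$

*Proof of (14).* The middle inequality and Lemma B.1 give $\|\Delta\|\lesssim Z_q\delta$. Also $|u|_b\le\omega\|u\|$. Now apply Lemma B.1 and Hölder's inequality. These estimates hold for every labeling rule.

*Proof of (15).* It suffices to show that $\|\Delta\|\gtrsim\delta$ with constant probability.

Suppose $b\ge b_0$. Apply Lemma B.2 to the span of $q_{>k}$ and the first $k$ coordinates. This space contains $\tilde q=r_{\le k}+q_{>k}$. Since $Xr\le0$ and $\tilde q-r=(q-r)_{>k}$,

$$
\sqrt b\,\|\tilde q\|_\lambda\lesssim\|[X\tilde q]_+\|\le\|X_{>k}\|\,\|q-r\|\lesssim b^{(1-\alpha)/2}\|\Delta\| .
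$$

Thus $|\tilde q|_b\lesssim b^{\alpha/2}\|\tilde q\|_\lambda\lesssim\|\Delta\|$, and $\delta\le|\tilde q|_b+\|q-r\|\lesssim\|\Delta\|$.

Suppose $b<b_0$. By (13) and Markov's inequality, with constant probability both $\langle q,x_1\rangle\ge\|q\|_\lambda/2$ and $\|x_1\|\le C$. On this event, $\delta\lesssim\|q\|_\lambda\le2\langle q-r,x_1\rangle\lesssim\|\Delta\|$.

*Proof of (16).* First draw the labels using $f_m$ in place of $f$, and write $\mathbb E_m$ for the resulting expectation. Let $R$ flip the signs of all coordinates beyond $m$. The labels now ignore those coordinates, so $R\mathcal C$ has the same law as $\mathcal C$. Since $R\Delta\in R\mathcal C$,

$$
\mathbb E_mL'(\theta+\Delta)=\mathbb E_m\min_{\Delta'\in R\mathcal C}L'(\theta+\Delta')\le\mathbb E_mL'(\theta+R\Delta).
$$

By (11) and the mean value theorem,

$$
L'(\theta+\Delta)-L'(\theta+R\Delta)=4\Phi'(\varrho)\langle\theta_{>m},\Delta\rangle-2\langle v_{>m},\Delta\rangle
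$$

for some $\varrho=\|\theta\|^2+O(\|\Delta\|)$. Replace $\Phi'(\varrho)$ by the deterministic number $\Phi'(\|\theta\|^2)\gtrsim1$, with error $O(\|\Delta\|)$, and take expectations. This gives

$$
\begin{aligned}
\mathbb E_m\langle\theta_{>m},\Delta\rangle
&\le C\,\mathbb E_m|\langle v_{>m},\Delta\rangle|+C\,\mathbb E_m\big[\|\Delta\|\,|\langle\theta_{>m},\Delta\rangle|\big]\\
&\le C\omega\delta m^{-\beta/2}+C\omega\delta^2\|\theta_{>m}\|,
\end{aligned}
$$

where we used Lemma B.1 and $\|\Delta\|\lesssim Z_q\delta$.

Finally, restore the true labels. Let $p$ and $p_m$ be the densities of the labeled segment under $f$ and $f_m$. Squared Hellinger distance is subadditive over independent samples, and $\sqrt\sigma$ is Lipschitz. Therefore

$$
\int(\sqrt p-\sqrt{p_m})^2\lesssim b\,\mathbb E(f-f_m)^2\le\kappa_m^2 .
$$

For $W=\langle\theta_{>m},\Delta\rangle$, Cauchy–Schwarz and (14) give

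$$
|\mathbb EW-\mathbb E_mW|\lesssim\kappa_m(\mathbb EW^2+\mathbb E_mW^2)^{1/2}\lesssim\kappa_m\omega\delta\|\theta_{>m}\| .\qquad∎
$$

### B.4 The scaling law

**Theorem B.5** (Price of segmentation). *Assume (9), (10) and $0<\beta\le\alpha-1$. For every $\epsilon>0$ there are $c,C>0$ such that, for all $b,K\ge1$,*

$$
\mathbb P\big(cN^{-\beta}\le\mathcal E(\theta^{(K)})\le CN^{-\beta}\big)\ge1-\epsilon,
\qquad N=bK^{1/\alpha}=\frac n{K^{1-1/\alpha}}.
$$

*Proof.* Fix $b$ and extend the data to infinitely many segments. Put

$$
\mathcal E_j=\mathcal E(\theta^{(j)}),\qquad
\rho_j=\mathbb E\sqrt{\mathcal E_j},\qquad
\delta_j=|q(\theta^{(j)})|_b,\qquad
\varepsilon_j=(bj^{1/\alpha})^{-\beta/2}.
$$

The sequence $\mathcal E_j$ is nonincreasing. Lemma B.4 applies to segment $j+1$ conditionally on the first $j$ segments.

*Step 1: initial estimates.* Lemma B.3 and $\mathcal E_1\le\mathcal E_0$ give $\mathbb E\mathcal E_1\lesssim b^{-\beta}$. With (10), this implies $\mathbb E\|\theta^{(1)}_{>b}\|^2\lesssim b^{-\beta}$. For $m\ge b$ and any fixed unit vector $u$ with $u_{\le m}=0$, Lemma B.1 therefore gives

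$$
\mathbb E\|\theta^{(1)}_{>m}\|\lesssim(b/m)^{(\alpha-1)/2}b^{-\beta/2},\qquad
\mathbb E|\langle u,\theta^{(1)}\rangle|\lesssim(b/m)^{\alpha/2}b^{-\beta/2}.\tag{17}
$$

By (15), the conditional expectation of $\sum_{j\ge J}\delta_j^2$ given the first $J$ segments is $O(\mathcal E_J)$. Using Cauchy–Schwarz and conditional Jensen for the second bound below,

$$
\sum_{j\ge1}\mathbb E\delta_j^2\lesssim b^{-\beta},\qquad
\sum_{J\le j<2J}\mathbb E\delta_j\lesssim\sqrt J\,\rho_J .\tag{18}
$$

We will prove $\rho_J\le A\varepsilon_J$ by induction over powers of two, for a constant $A\ge1$. Suppose this holds up to $J$. Since $\beta<\alpha$, summing (18) over dyadic blocks gives

$$
\sum_{1\le j<2J}\mathbb E\delta_j\lesssim A\sqrt J\,\varepsilon_J .\tag{19}
$$

Let $\Lambda\ge1$ be a constant chosen below, and assume $J\ge\Lambda$. Set $m=\lceil b(J/\Lambda)^{1/\alpha}\rceil\ge b$ and $\omega=(b/m)^{\alpha/2}$. Then $\omega\sqrt J\asymp\sqrt\Lambda$. Writing $C_\Lambda$ for constants that may depend on $\Lambda$ but not on $A$, we have

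$$
m^{-\beta/2}\le C_\Lambda\varepsilon_J,\qquad
\omega b^{-\beta}\le C_\Lambda\varepsilon_J,\qquad
(b/m)^{\alpha-1}b^{-\beta}\le C_\Lambda\varepsilon_J^2 .\tag{20}
$$

The last inequality uses $\beta\le\alpha-1$.

*Step 2: little error enters the weak features.* Let $\tau=\sqrt A\,\varepsilon_J$ and $S_j=(\tau^2+\|\theta^{(j)}_{>m}\|^2)^{1/2}$. With $\Delta=\theta^{(j+1)}-\theta^{(j)}$, concavity of the square root gives

$$
S_{j+1}-S_j\le\frac{2\langle\theta^{(j)}_{>m},\Delta\rangle+\|\Delta_{>m}\|^2}{2S_j}.
$$

Since $S_j\ge\max\{\tau,\|\theta^{(j)}_{>m}\|\}$, the bounds (14) and (16) imply

$$
\mathbb E[S_{j+1}-S_j]\le
C\omega\Big(\frac{m^{-\beta/2}}\tau+\kappa_m\Big)\mathbb E\delta_j
+C\Big(\omega+\frac{(b/m)^{\alpha-1}}\tau\Big)\mathbb E\delta_j^2 .
$$

Sum from $j=1$ and use (17)–(20). For all $1\le j\le2J$,

$$
\mathbb E\|\theta^{(j)}_{>m}\|\le\mathbb ES_j\le C_\Lambda(\sqrt A+\kappa_mA)\,\varepsilon_J .\tag{21}
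$$

*Step 3: the upper bound.* Split $q(\theta^{(j)})$ at coordinate $m$. The first part has norm at most $\delta_j/\omega$, and the formula for $q$ controls the second. Thus

$$
\sqrt{\mathcal E_j}\lesssim\delta_j/\omega+m^{-\beta/2}+\|\theta^{(j)}_{>m}\| .
$$

Take expectations and average over $J\le j<2J$. Monotonicity, (18), (20) and (21) give

$$
\rho_{2J}\le\Big(\frac C{\sqrt\Lambda}+\frac{C_\Lambda}{\sqrt A}+C_\Lambda\kappa_m\Big)A\varepsilon_J .
$$

We choose the constants in the following order.

1. Choose $\Lambda$ so that the first term in parentheses is at most $1/6$.
2. Choose a power of two $J_0\ge\Lambda$ so that the third term is at most $1/6$ whenever $J\ge J_0$. By (9), this is possible uniformly in $b$, since $m\ge(J/\Lambda)^{1/\alpha}$.
3. Choose $A$ so that the second term is at most $1/6$ and the induction hypothesis holds for all $J\le J_0$. The latter is possible because $\rho_J\le\rho_1\lesssim b^{-\beta/2}$.

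Then $\rho_{2J}\le A\varepsilon_J/2\le A\varepsilon_{2J}$, which closes the induction. By monotonicity, $\rho_K\lesssim\varepsilon_K$ for every $K$. Markov's inequality gives the upper bound.

*Step 4: the lower bound.* Take a new constant $\Lambda\ge1$, and set $m=\lceil\Lambda N\rceil$ and $u=\theta^*_{>m}/\|\theta^*_{>m}\|$. By (10), $\langle u,\theta^*\rangle\gtrsim\Lambda^{-\beta/2}\varepsilon_K$. Inequality (19) now holds at every dyadic scale. Together with (14) and (17), it gives

$$
\mathbb E|\langle u,\theta^{(K)}\rangle|
\lesssim(b/m)^{\alpha/2}\Big(b^{-\beta/2}+\sum_{1\le j<K}\mathbb E\delta_j\Big)
\lesssim(b/m)^{\alpha/2}\sqrt K\,\varepsilon_K
\le\Lambda^{-\alpha/2}\varepsilon_K .
$$

By Markov's inequality, $\|\theta^{(K)}-\theta^*\|\ge\langle u,\theta^*\rangle/2$ except with probability $O(\Lambda^{(\beta-\alpha)/2})$. Take $\Lambda$ large and apply (12). ∎

### B.5 Reweighting can be worse than no reweighting

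**Corollary B.6.** *Suppose the source and target distributions coincide, (10) holds with $1<\beta<\alpha_T$, and the batch size is one. For each $n\ge2$, there is a constant inner step size for which unweighted training has expected excess loss $O((\log n/n)^{\beta/(\alpha_T+\beta)})$. With the same step size, the limit of (3) has excess loss of order $n^{-\beta}$ for $K=1$ and of order $n^{-\beta/(2\alpha_T)}$ for $K=n$, in the sense of Theorem B.5.*

*Proof.* Here $\kappa_m^2\asymp m^{1-\beta}\to0$ and $\beta<2\alpha_T-1=\alpha-1$. So Theorem B.5 gives the claims about (3).

For unweighted training with step size $\eta$, we use the last-iterate argument of [SZ13]. In the original coordinates, the stochastic gradients are unbiased for $L'$ and have second moment at most $G^2=\sum_ks_k$. For any $u$ determined by the first $k$ examples, the usual SGD inequality gives

$$
\sum_{t=k}^n\mathbb E[\mathcal E(\theta_t)-\mathcal E(u)]\le\frac{\mathbb E\|\theta_k-u\|_\circ^2}{2\eta}+\frac{(n-k+1)\eta G^2}2 .
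$$

Let $M_k$ be the average of $\mathbb E\mathcal E(\theta_t)$ over $k\le t\le n$. Taking $u=\theta_k$ and rearranging gives $M_{k+1}\le M_k+\eta G^2/(2(n-k))$. Sum these inequalities, and bound $M_0$ by taking $u=\theta^*_{\le m}$. We obtain

$$
\mathbb E\mathcal E(\theta_n)\lesssim m^{-\beta}+\frac{m^{\alpha_T-\beta}}{\eta n}+\eta\log n .
$$

Choose $m=\lceil(n/\log n)^{1/(\alpha_T+\beta)}\rceil$ and $\eta=(m^{\alpha_T-\beta}/(n\log n))^{1/2}$. ∎

### B.6 Small target sets

Let $z^{1},\dots,z^{n'}$ be independent target features, independent of the source data. Each is annotated with its exact preference probability. We run (3) with the objective

$$
\widehat L(\theta)=\frac1{n'}\sum_{l=1}^{n'}d\big(\langle\theta,z^l\rangle,\langle\theta^*,z^l\rangle\big)+\nu\|\theta\|_\circ^2,\qquad\nu>0,
$$

where $d(t,t^*)=h(t)-h(t^*)-h'(t^*)(t-t^*)$. Up to an additive constant, this is the regularized empirical Bradley–Terry loss. Theorem A.2 applies, and $\theta^{(j)}$ now denotes the sweep for $\widehat L$. We always have $0\le d(t,t^*)\le|t-t^*|^2/8$, and

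$$
d(t,t^*)\ge c_M\min\{|t-t^*|^2,|t-t^*|\}\qquad\text{when }|t^*|\le M.\tag{22}
$$

Fix the source distribution and the target covariance. In place of (10), let $\theta^*$ range over

$$
\Theta_\beta=\{\theta:\|\theta_{>m}\|^2\le(m+1)^{-\beta}\text{ for all }m\ge0\}.
$$

The constants in (12) and Lemma B.3 are uniform over this class.

**Theorem B.7** (Small target sets). *Let $0<\beta<\alpha_T$.*

*(a) Let $K=1$, $n'\le n$ and $\nu=n'^{-\alpha_T}$. For every $\theta^*\in\Theta_\beta$, with probability at least $0.9$, we have $\mathcal E(\theta^{(1)})\lesssim n'^{-\beta}$.*

*(b) Let $n'\ge C(b+\log K)$ for a large enough constant $C$. There is $\theta^*\in\Theta_\beta$ such that, with probability at least $0.9$, we have $\mathcal E(\theta^{(K)})\gtrsim(bK^{1/\alpha})^{-\beta}$ simultaneously for all $\nu>0$.*

For fixed $b$, these bounds are polynomially separated when $n'\asymp n^{c}$ with $1/\alpha<c\le1$. This range includes exponents below $1/2$.

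*Proof of (a).* For bounded $n'$, the claim follows from $\nu\|\theta^{(1)}\|_\circ^2\le\widehat L(0)\le\log2$. So assume $n'$ is large. We intersect fewer than ten events, each of probability at least $0.99$ for suitable constants.

Apply Lemma B.3 to the first $n'$ source examples to obtain $\bar\theta$. By independence and Markov's inequality,

$$
\widehat L(\theta^{(1)})\le\widehat L(\bar\theta)\lesssim n'^{-\beta},
\qquad\text{so}\qquad
\|\theta^{(1)}\|_\circ^2\lesssim n'^{\alpha_T-\beta}.
$$

Put $e=\theta^{(1)}-\theta^*$ and $k=\lfloor cn'\rfloor$ for a small constant $c$. The last bound gives $\|e_{>k}\|^2\lesssim n'^{-\beta}$. By (G1), the original target feature matrix restricted to columns beyond $k$ has squared norm $O(n'^{1-\alpha_T})$. Using this for $\theta^{(1)}_{>k}$ and Markov's inequality for $\theta^*_{>k}$,

$$
\frac1{n'}\sum_l\langle e_{>k},z^l\rangle^2\lesssim n'^{-\beta}.
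$$

The empirical mean of $\langle\theta^*,z^l\rangle^2$ is also $O(1)$. Consequently, more than half of the indices $l$ satisfy all of

$$
|\langle\theta^*,z^l\rangle|\lesssim1,\qquad
d\big(\langle\theta^{(1)},z^l\rangle,\langle\theta^*,z^l\rangle\big)\lesssim n'^{-\beta},\qquad
|\langle e_{>k},z^l\rangle|\lesssim n'^{-\beta/2}.
$$

By (22), these indices have $|\langle e_{\le k},z^l\rangle|\lesssim n'^{-\beta/2}$. By (VC), applied to the first $k$ coordinates, at least half of the indices have $|\langle e_{\le k},z^l\rangle|\ge\|e_{\le k}\|/2$. Some index has both properties. Hence $\|e\|^2\lesssim n'^{-\beta}$, and (12) finishes the proof.

*Proof of (b).* Let $m=\lceil\Lambda bK^{1/\alpha}\rceil$ for a large constant $\Lambda$. Let $u$ be the $m$-th basis vector, and take $\theta^*=m^{-\beta/2}u\in\Theta_\beta$.

With probability at least $0.98$, the empirical mean of $\langle\theta^*,z^l\rangle^2$ is at most $50m^{-\beta}$. Then $\widehat L(\theta^{(j)})\le\widehat L(0)\lesssim m^{-\beta}$ for all $j$ and $\nu$. By (22), for each $j$ the fraction of indices with $|\langle\theta^{(j)},z^l\rangle|>2$ is $O(m^{-\beta})$. This is at most $1/10$ for large $\Lambda$.

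Condition on the source data, apply (VC) to the span of each segment, and take a union bound. With probability at least $0.98$, every vector $\Delta$ in any of these spans satisfies $|\langle\Delta,z^l\rangle|\ge\|\Delta\|/2$ for at least half of the indices.

Let $\Delta_j=\theta^{(j)}-\theta^{(j-1)}$. For at least $3/10$ of the indices, the margin stays in $[-2,2]$ along this step and changes by at least $\|\Delta_j\|/2$. By optimality, the derivative of $\widehat L$ at $\theta^{(j)}$ along $\Delta_j$ vanishes. Therefore

$$
\widehat L(\theta^{(j-1)})-\widehat L(\theta^{(j)})\gtrsim\|\Delta_j\|^2,
\qquad\text{so}\qquad
\sum_j\|\Delta_j\|^2\lesssim m^{-\beta}.
$$

Let $Z_{u,j}$ be the variable from Lemma B.1 for segment $j$. With probability at least $0.98$, we have $\sum_jZ_{u,j}^2\lesssim K$. By Cauchy–Schwarz,

$$
|\langle u,\theta^{(K)}\rangle|\le(b/m)^{\alpha/2}\sum_jZ_{u,j}\|\Delta_j\|
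\lesssim(b/m)^{\alpha/2}\sqrt K\,m^{-\beta/2}\le\Lambda^{-\alpha/2}m^{-\beta/2}.
$$

For large $\Lambda$, this gives $\|\theta^{(K)}-\theta^*\|\ge m^{-\beta/2}/2$. None of the three events depends on $\nu$, and (12) completes the proof. ∎
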